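# ECONOMIC LOT-SIZING WITH START-UP COSTS: THE NUMBER OF VARIABLES IN A SEMIDEFINITE FORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of the $n$-period economic lot-sizing problem with start-up costs (ELSS) has a plant location description with $O(n^2)$ variables. We show that, for positive demands, every exact semidefinite formulation of polynomial size has $\Omega(n^2/\log n)$ variables. More precisely, a formulation with a matrix inequality of order $m$ needs $(1-o(1))\,n^2/(2\log_2 m)$ variables when $m\to\infty$ and $\log m=o(n)$. A linear formulation attains this bound up to a constant factor when $m=n^c$ with $c>2$. It attains the leading constant when $m$ is superpolynomial and $\log m=o(n)$.

**Keywords:** Economic Lot-Sizing, Extended Formulation, Semidefinite Programming, Lower Bound

**AMS subject classification:** 90B05, 90C22, 90C57

## 1. Introduction

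The economic lot-sizing problem (ELS) of Wagner and Whitin [11] has two classical exact formulations. One consists of the $(l,S)$-inequalities of Barany, Van Roy and Wolsey [1], and the other is the plant location model of Krarup and Bilde [9]. Following Wolsey [12], van Hoesel, Wagelmans and Wolsey [7] extended both to the problem with start-up costs (ELSS). Their first description has $3n$ variables and exponentially many $(l,S,T)$-inequalities. Their second has $O(n^2)$ variables and constraints. We ask how far the number of variables can be reduced while the constraints remain manageable, even if second-order cone and semidefinite constraints are admitted.

Most lower bounds for extended formulations, from Yannakakis [13] onward, concern the number of inequalities or the order of a matrix inequality. The closest published work on the number of variables that we know is by Conforti, Di Summa and Faenza [2]. They use the fact that a linear formulation with $m$ inequalities and $q$ additional variables has a projection with at most $(m+1)^{q+1}$ facets. Since ELSS has $O(3^n)$ facets, this argument cannot give a bound above order $n/\log m$.

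For positive demands we prove a bound of order $n^2/\log m$ that holds for all semidefinite formulations. The proof shows that the inequalities with a given last period $l$ require about $l/\log m$ dimensions, and that these requirements add up over $l$. It uses the dual certificates of [4] and [6], together with a count of critical values by Bézout's theorem. The idea of bounding a semidefinite formulation through the degree of its optimality conditions appears in Fawzi and Safey El Din [3], who bound the order of the matrices (see also Nie, Ranestad and Sturmfels [10]). We need a count whose exponent is only the number of dimensions spent on a single value of $l$.

We then condense the plant location model to a linear formulation that meets the bound. Consequently, when $m$ is superpolynomial and $\log m=o(n)$, the least number of variables is asymptotic to $n^2/(2\log_2 m)$. This value is the same for linear and semidefinite formulations. It is also the same with and without start-ups, although a period has three possible roles in an $(l,S,T)$-inequality and only two in an $(l,S)$-inequality.

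## 2. Formulations of ELSS; the test plans

Throughout, the demands $d_1,\dots,d_n$ are **positive** and logarithms have base 2. We write $d_{ij}=\sum_{t=i}^j d_t$, which is zero for $i>j$. Intervals such as $[i,j]$ and $(i,j]$ consist of integers. For a vector $z$ we put $z(A)=\sum_{t\in A}z_t$ and $z(i,j]=z_{i+1}+\dots+z_j$. The symbol $\mathbf 1[\cdot]$ is the indicator of a condition.

A *plan* consists of production levels $x_i$, binary setups $y_i$ and binary start-ups $z_i$. It satisfies

$$\sum_{i=1}^n x_i=d_{1n},\qquad x\ge0,\qquad 0\le y,z\le1,\qquad y_i\le y_{i-1}+z_i\quad(y_0=0),\tag{2.1}$$

as well as $x_1+\dots+x_i\ge d_{1i}$ and $x_i\le d_{in}y_i$ for all $i$. Let $P$ be the convex hull of the plans.

A plan is *regular* if each $d_t$ is produced entirely in the last period $i\le t$ with $x_i>0$. The periods supplied by one production period then form an interval, called a *lot*. For fixed $y$ and $z$ the extreme plans are regular [11], so $P$ is the convex hull of the regular plans.

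Let $T\subseteq S\subseteq[1,l]$, with $\min S\in T$ if $S\neq\emptyset$. For $p\ge0$, let $\nu(p)$ be the first element of $S$ after $p$, provided that this element exists and is not in $T$. Otherwise let $\nu(p)=n+1$. In this notation the $(l,S,T)$-inequality is

$$\sum_{i=1}^l\Big(\mathbf 1[i\notin S]\,x_i+\mathbf 1[i\in T]\,d_{il}\,y_i+d_{\nu(i-1),l}\,z_i\Big)\ge d_{1l}.\tag{2.2}$$

Theorem 3.1 of [7] states that **(2.1) and all the inequalities (2.2) describe $P$**.

A *semidefinite formulation of size $m$ with $N$ variables* is a representation $P=\pi(Q)$ in which $\pi$ is affine and

$$Q=\{\omega\in\mathcal A: F(\omega)\succeq0\},\qquad F(\omega)=F_0+\omega_1F_1+\dots+\omega_NF_N.$$

Here $\mathcal A$ is an affine subspace of $\mathbb R^N$ and the $F_j$ are real symmetric $m\times m$ matrices. All the data may depend on the demands. Diagonal matrices give the *linear formulations* with $m$ inequalities. Any system of linear, second-order cone and matrix inequalities is covered by taking $F$ block diagonal.

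The lower bound uses only the inequalities with $T=S$. We denote their slack by

$$\sigma_{lS}=\sum_{i\in[1,l]\setminus S}x_i+\sum_{i\in S}d_{il}y_i-d_{1l}.$$

**Lemma 2.1.** Consider a regular plan with setups only in its production periods. Then $\sigma_{lS}$ is a sum over the lots $[p,p']$ with $p\le l$. Such a lot contributes $d_{p'+1,l}$ if $p\in S$, and $d_{l+1,p'}$ if $p\notin S$.

**Proof.** The lot accounts for $d_{p,\min(p',l)}$ of the constant $d_{1l}$. Its term in the two sums is $d_{pl}$ if $p\in S$ and $d_{pp'}$ otherwise. □

Fix an integer $g\ge1$ and put $M=\lfloor (n-2)/(g+1)\rfloor$. Divide the interval
$$W=[M+2,\;M+1+Mg]\subseteq[1,n-1]$$
into consecutive *windows* $W_1,\dots,W_M$ of length $g$. Period $h+1$ is the *anchor* of $W_h$. For $l\in W$, let $W^l$ be the union of the windows lying entirely before $l$.

For $i\in W_h$ and $i<j\le n$, the *test plan* $\tau(i,j)$ is the regular plan whose production, setup and start-up periods are exactly
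$$1,\quad h+1,\quad i,\quad j.$$

Now take any set $A\subseteq W$ and any periods $i_h\in W_h$ $(h=1,\dots,M)$. Define

$$U=A\cap\{i_1,\dots,i_M\},\qquad S_l=(A\cap[1,l])\cup\{l\}\cup\{h+1: i_h>l\}\quad(l\in W).\tag{2.3}$$

**Example.** Let $n=14$ and $g=3$. The windows are $[5,7]$, $[8,10]$ and $[11,13]$, with anchors 2, 3 and 4. Take $A=\{5,7,8,9,12\}$ and $(i_1,i_2,i_3)=(7,10,12)$. Then $U=\{7,12\}$ and $S_{11}=\{4,5,7,8,9,11\}$.

| plan | $\tau(7,13)$ | $\tau(12,14)$ | $\tau(8,11)$ | $\tau(6,11)$ |
|---|---|---|---|---|
| production periods | 1, 2, 7, 13 | 1, 4, 12, 14 | 1, 3, 8, 11 | 1, 2, 6, 11 |
| $\sigma_{11,S_{11}}$ | 0 | 0 | $d_{11}$ | 0 |

**Lemma 2.2.** Let $l\in W$.

i) If $i\in U$ and $j>\max(i,l)$, then $\sigma_{lS_l}=0$ at $\tau(i,j)$.

ii) If $i\in W^l$, then $\sigma_{lS_l}=d_l\,\mathbf 1[i\in A]$ at $\tau(i,l)$.

**Proof.** Let $i\in W_h$ and apply Lemma 2.1. The lot $[1,h]$ contributes zero, since $1\notin S_l$ and $h<l$.

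i) Here $i=i_h$. If $i\le l$, then $h+1\notin S_l$ and $i\in S_l$, so the lots $[h+1,i-1]$ and $[i,j-1]$ contribute zero. If $i>l$, then $h+1\in S_l$ and $i-1\ge l$, so the lot $[h+1,i-1]$ contributes zero. In both cases the remaining lots begin after $l$.

ii) Here $i_h<l$. Hence $h+1\notin S_l$, and the lot $[h+1,i-1]$ contributes zero. So does $[l,n]$, because $l\in S_l$. The lot $[i,l-1]$ contributes $d_l$ if $i\in A$ and zero otherwise. □

## 3. The lower bound

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let the demands be positive, let $m\ge4$ and put $k=\log m$. If $P$ has a semidefinite formulation of size $m$ with $N$ variables, then

$$N\ \ge\ \Big(1-C\sqrt{\tfrac{\log k}{k}}\Big)\frac{n^2}{2k}-n-1 .$$

We will choose the data in (2.3) at random. Part i) of Lemma 2.2 gives a chain of subspaces of $\mathbb R^{N+1}$, with one step for each $l$. Part ii) lets us encode $A\cap W^l$ using about $\log m$ bits for each dimension gained in step $l$. Since a random set cannot be compressed, the steps must be large.

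Two lemmas are needed. The first is standard [4, 6].

**Lemma 3.2.** Given a semidefinite formulation of $P$ and a nonempty set $S\subseteq[2,l]$, there is a matrix $Y\succeq0$ with $\sigma_{lS}(\pi(\omega))=\operatorname{tr}(F(\omega)Y)$ for all $\omega\in Q$.

**Proof.** The minimum of $\sigma_{lS}$ over $P$ is zero. It is attained by the regular plan that sets up and produces only in periods 1 and $\min S$.

Let $\omega^0$ lie in the relative interior of $Q$. Then $\ker F(\omega^0)\subseteq\ker F(\omega)$ for all $\omega\in Q$, and hence on the affine hull of $Q$. Restrict $\omega$ to this hull, and restrict the matrices to the orthogonal complement of $\ker F(\omega^0)$. Minimizing $\sigma_{lS}\circ\pi$ is then a strictly feasible semidefinite program with value zero. An optimal dual solution, extended by zeros, is the required $Y$. □

For the second lemma, let $I$ be a finite set of positive integers and let $X_i$ $(i\in I)$ be real symmetric $m\times m$ matrices. Given $J\subseteq I$, call a set $B$ with $J\subseteq B\subseteq I$ *generated by $J$* if some real symmetric matrix $Y$ satisfies

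$$\operatorname{tr}(X_iY)=\mathbf 1[i\in B]\quad\text{and}\quad X_iY\in\operatorname{span}\{X_jY:j\in J\}\qquad(i\in I).\tag{3.1}$$

**Lemma 3.3.** At most $m(4m)^{|J|}$ sets are generated by $J$.

**Proof.** Put $\rho=|J|$. If $\rho=0$, only the empty set is generated, so assume $\rho\ge1$. For $\lambda=(\lambda_j)_{j\in J}$ define
$$G(\lambda)=\sum_{i\in I}2^iX_i-\sum_{j\in J}\lambda_jX_j .$$
Let $B$ and $Y$ satisfy (3.1). There is a real vector $\lambda^B$ with $G(\lambda^B)Y=0$. Taking the trace gives

$$\sum_{j\in J}\lambda^B_j=\sum_{i\in B}2^i.\tag{3.2}$$

Thus the coordinate sum of $\lambda^B$ determines $B$. Since $Y\ne0$, the rank $s$ of $G(\lambda^B)$ lies in $[0,m-1]$. We fix $s$ and show that at most $(4m)^\rho$ coordinate sums occur.

*Step 1: the all-ones vector $\mathbf 1$ is a linear combination of the gradients at $\lambda^B$ of the minors of $G(\lambda)$ of order $s+1$.*

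By the Cauchy–Binet formula, a constant orthogonal change of basis preserves the linear span of these minors. We may therefore assume that $G(\lambda^B)=\operatorname{diag}(\Delta,0)$, where $\Delta$ is nonsingular of order $s$. (If $s=0$, read $\det\Delta=1$.)

For $p,q>s$, consider the minor with rows $1,\dots,s,p$ and columns $1,\dots,s,q$. Its derivative with respect to $\lambda_j$ at $\lambda^B$ is $-\det\Delta\cdot(X_j)_{pq}$. Since $Y$ is symmetric and $G(\lambda^B)Y=0$, we have $Y_{pq}=0$ unless $p,q>s$. Combining these gradients with weights $-Y_{pq}/\det\Delta$ therefore gives $(\operatorname{tr}(X_jY))_{j\in J}=\mathbf 1$.

*Step 2: one polynomial system serves all the sets $B$ of rank $s$.*

Choose $\rho$ linear combinations $f_1,\dots,f_\rho$ of the minors of order $s+1$ such that, at each of the finitely many points $\lambda^B$, their gradients span the same space as the gradients of all these minors. Generic combinations will do, because each of these spaces has dimension at most $\rho$. Define

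$$V=\Big\{(\lambda,\xi)\in\mathbb C^\rho\times\mathbb C^\rho:\ f_1(\lambda)=\dots=f_\rho(\lambda)=0,\ \ \sum_{a=1}^\rho\xi_a\nabla f_a(\lambda)=\mathbf 1\Big\}.$$

The minors vanish at $\lambda^B$, so by Step 1 each $\lambda^B$ extends to a point of $V$.

Let $(\dot\lambda,\dot\xi)$ be a tangent vector at a smooth point of an irreducible component of $V$. Then $\nabla f_a\cdot\dot\lambda=0$ for every $a$, and hence $\mathbf 1\cdot\dot\lambda=0$. The smooth points of the component form a connected dense subset of it. It follows that $\sum_j\lambda_j$ is constant on each component.

*Step 3: counting the components.*

We use Bézout's inequality in the following form: the intersection of an irreducible projective variety of degree $D$ with a linear space has at most $D$ irreducible components [5, Example 12.3.1].

Embed $\mathbb P^\rho\times\mathbb P^\rho$ by the monomials of bidegree $(m,1)$. The image is a Segre–Veronese variety of degree $\binom{2\rho}{\rho}m^\rho\le(4m)^\rho$. Each equation of $V$ has degree at most $m$ in $\lambda$ and at most 1 in $\xi$, so it becomes linear in this embedding. Thus $V$ is a Zariski open subset of a linear section of the image, and it has at most $(4m)^\rho$ components. □

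**Proof of Theorem 3.1.** The assertion is trivial if $k>n$. By enlarging $C$, we may also assume that $k$ exceeds any fixed constant. Use the test plans with $g=\lceil\sqrt{k/\log k}\,\rceil$.

For each test plan fix a point $\omega(i,j)\in Q$ that projects to $\tau(i,j)$, and put $X(i,j)=F(\omega(i,j))$. Also fix one matrix from Lemma 3.2 for each pair $(l,S)$.

Now let $A$ be a uniformly random subset of $W$ and let $i_h$ be uniform in $W_h$, all independently. Let $Y_l$ be the matrix fixed for $(l,S_l)$, divided by $d_l$. Recall that $\operatorname{tr}(XY)=0$ implies $XY=0$ when $X,Y\succeq0$. Lemma 2.2 gives

$$X(i,j)Y_l=0\qquad(i\in U,\ j>\max(i,l)),\tag{3.3}$$

$$\operatorname{tr}(X(i,l)Y_l)=\mathbf 1[i\in A]\qquad(i\in W^l).\tag{3.4}$$

**Choice of $J_l$ and $K_l$.** Fix $l\in W$ and write $Z_i=X(i,l)Y_l$ for $i\in W^l$. By (3.4), $Z_i\ne0$ exactly when $i\in A$. For the windows $W_h\subseteq W^l$, let $\mathcal Z_h$ be the span of $Z_{i_1},\dots,Z_{i_h}$, with $\mathcal Z_0=\{0\}$. Define

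$$J_l=\{i_h\in W^l: Z_{i_h}\notin\mathcal Z_{h-1}\},\qquad K_l=\{i\in W^l: Z_i\notin\operatorname{span}\{Z_j:j\in J_l\}\}.$$

Then $J_l\subseteq U$ and $K_l\subseteq A\setminus J_l$. The matrices $Z_j$ $(j\in J_l)$ form a basis of the largest of the spaces $\mathcal Z_h$.

**Claim 1.** $\sum_{l\in W}|J_l|\le N+1$ for every outcome.

Let $\mathcal E_l\subseteq\mathbb R^{N+1}$ be spanned by the vectors $(1,\omega(i,j))$ with $i\in U$ and $j>\max(i,l)$. Then $\mathcal E_l\subseteq\mathcal E_{l-1}$. By (3.3), the linear map
$$(\omega_0,\omega_1,\dots,\omega_N)\mapsto(\omega_0F_0+\omega_1F_1+\dots+\omega_NF_N)\,Y_l$$
vanishes on $\mathcal E_l$. It sends the vectors $(1,\omega(i,l))\in\mathcal E_{l-1}$, for $i\in J_l$, to the linearly independent matrices $Z_i$. Hence $\dim\mathcal E_{l-1}-\dim\mathcal E_l\ge|J_l|$. Summing over $l$ proves the claim.

**Claim 2.** $\mathbb E|K_l|\le g\,\mathbb E|J_l|$.

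This is a version of the sampling argument of Karger, Klein and Tarjan [8]. Condition on $A$ and on the periods $i_h$ of the windows outside $W^l$. This fixes $S_l$ and all the $Z_i$. The remaining $i_h$ are still independent and uniform.

For $W_h\subseteq W^l$, let $n_h$ be the number of $i\in W_h$ with $Z_i\notin\mathcal Z_{h-1}$. Given $i_1,\dots,i_{h-1}$, the probability that $i_h\in J_l$ is $n_h/g$. Since $|K_l|\le\sum_h n_h$, the claim follows.

**Claim 3.** $|W^l|\le\big(k+2+(g+1)\log k\big)\,\mathbb E|J_l|+k+3n/k$.

Apply Lemma 3.3 with $I=W^l\setminus K_l$ and $X_i=X(i,l)$. These matrices were fixed before the random choice. By (3.4) and the definition of $K_l$, the set $A\cap I$ is generated by $J_l$. Also $K_l\subseteq A$. Hence, once $J_l$ and $K_l$ are given, at most $m(4m)^{|J_l|}$ values of $A\cap W^l$ are possible. With $\mathrm H$ denoting Shannon entropy, we obtain

$$|W^l|=\mathrm H(A\cap W^l)\le \mathrm H(J_l)+\mathrm H(K_l)+k+(k+2)\,\mathbb E|J_l|.$$

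For any random subset $K$ of $[1,n]$, apply Gibbs' inequality with the distribution that gives a set $B$ probability $k^{-|B|}(1+1/k)^{-n}$. This yields
$$\mathrm H(K)\le\mathbb E|K|\,\log k+n\log(1+1/k)\le\mathbb E|K|\,\log k+\frac{3n}{2k}.$$
Using this for $J_l$ and $K_l$, and then using Claim 2, proves Claim 3.

Finally, sum Claim 3 over $l\in W$ and apply Claim 1:

$$\frac{g^2M(M-1)}2\le(N+1+n)\big(k+2+(g+1)\log k\big)+\frac{3n^2}{k}.\tag{3.5}$$

Put $\delta=\sqrt{(\log k)/k}$. Since $k\le n$, we have
$$g(M-1)\ge n-\frac n{g+1}-2g-2=n(1-O(\delta)).$$
Moreover $k+2+(g+1)\log k=k(1+O(\delta))$ and $1/k=O(\delta)$. So (3.5) gives $N+1+n\ge(1-O(\delta))\,n^2/(2k)$. □

## 4. A condensed plant location reformulation

**Theorem 4.1.** Let the demands be positive, and let $b$ be even with $2\le b\le n$. Then $P$ has a linear formulation with $O(n^2b^32^b)$ inequalities and at most
$$\frac{n^2}{2b}\Big(1+O\big(\tfrac1b+\sqrt{b/n}\big)\Big)$$
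variables. The implied constants are absolute.

We aggregate the plant location variables over blocks of $b$ production periods and enumerate subsets within each block. The start-ups must then be handled with few further variables and without raising $2^b$ to $3^b$. For this we use the monotonicity of the plant location variables, which serves in [7, Section 4] to remove constraints.

Consider a regular plan. Let $u_{it}=1$ if period $i$ supplies period $t$. Let $r_{pt}=1$ if some $i\in(p,t]$ has $x_i>0$ and $z(p,i]=0$. In all other cases these numbers are zero. Clearly $u_{it}$ is nonincreasing in $t\ge i$, and $r_{pt}$ is nondecreasing in $t$.

**Lemma 4.2.** In a regular plan, for $1\le i\le t\le n$,
$$u_{it}+r_{it}\le y_i\qquad\text{and}\qquad u_{it}+r_{it}\le r_{i-1,t}+z_i .$$

**Proof.** If $u_{it}=1$, there is no production in $(i,t]$, so the left-hand side is at most 1. Suppose it equals 1. Then some $j\in[i,t]$ has $x_j>0$ and $z(i,j]=0$. By (2.1), $y_i\ge y_j=1$. If moreover $z_i=0$, the same $j$ shows that $r_{i-1,t}=1$. □

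Adding these inequalities gives, for $0\le p\le s\le t$ and $1\le j\le s\le t$ respectively,

$$\sum_{i\in(p,s]}u_{it}+r_{st}\le r_{pt}+z(p,s],\qquad \sum_{i\in[j,s]}u_{it}+r_{st}\le y_j+z(j,s].\tag{4.1}$$

**Proof of Theorem 4.1.** Put $\kappa=\min\{b,\lceil\sqrt{n/b}\,\rceil\}$ and $\Lambda=\kappa b$. Divide the horizon into *sections* of length $\Lambda$, these into *blocks* of length $b$, and these into *half-blocks* of length $b/2$, truncating at $n$. Whenever a section $I=(a,e]$ and a period $l>a$ are under discussion, $l'$ denotes $\min(l,e)$.

**The variables.** Besides $x,y,z$ we introduce the following for each section $I=(a,e]$.

| variable | range | value in a regular plan |
|---|---|---|
| $\alpha_i$ | $i\in I$ | $u_{ie}$ |
| $\beta_i$ | $i\in I$ | $\sum_{t>e}d_tu_{it}$ |
| $v_{Hl}$ | half-block $H\subseteq I$, $\min H\le l\le e$ | $\sum_{i\in H}\sum_{t=i}^l d_tu_{it}$ |
| $w_{Bl}$ | block $B\subseteq I$, $l>e$ | $\sum_{i\in B}\sum_{t=e+1}^l d_tu_{it}$ |

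We also keep $r_{pt}$ $(t>p)$ as a variable in two cases: when $p$ is 0 or ends a section, and when $p$ ends a half-block and $t$ lies in the same section.

Call a constraint *valid* if the values of every regular plan satisfy it. We give valid constraints that imply (2.1) and (2.2). By [7, Theorem 3.1], their projection on $(x,y,z)$ is then $P$.

**The basic constraints.** For $l>a$ put
$$\Gamma(I,l)=\sum_{H\subseteq I,\ \min H\le l}v_{Hl'}+\sum_{B\subseteq I}w_{Bl},$$
where the second sum is omitted if $l\le e$. In a regular plan this is the amount produced in $I$ for the periods up to $l$. We impose (2.1), $\alpha,\beta\ge0$, and the valid equations

$$\sum_{I:\ \min I\le l}\Gamma(I,l)=d_{1l}\qquad(l=1,\dots,n).\tag{4.2}$$

**Constraints for demand inside a section.** Given $(l,S,T)$ and $I=(a,e]$ with $a<l$, define

$$R_p(j)=\sum_{t=\nu(p)}^{j}d_tr_{pt},\qquad c'_i=\mathbf 1[i\notin S](x_i-\beta_i)+\mathbf 1[i\in T]\,d_{il'}y_i+d_{\nu(i-1),l'}z_i .$$

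For each half-block $H=(p,p']\subseteq I$ with $p<l'$ we impose

$$v_{Hl'}+R_{p'}(l')-R_p(l')\le\sum_{i\in H,\ i\le l'}c'_i.\tag{4.3}$$

To prove validity, let $i\le t\le l'$. In each of the cases $i\in T$, $i\in S\setminus T$ and $i\notin S$, Lemma 4.2 gives

$$\mathbf 1[i\in S]u_{it}+\mathbf 1[\nu(i)\le t]\,r_{it}\le\mathbf 1[i\in T]y_i+\mathbf 1[\nu(i-1)\le t]\,(r_{i-1,t}+z_i).$$

Multiply by $d_t$ and sum over $t\in[i,l']$. For $i\notin S$ add the inequality $\sum_{t=i}^{l'}d_tu_{it}\le x_i-\beta_i$. Summing over $i\in H$ with $i\le l'$ makes the terms $R_i(l')$ telescope. Since $R_i(l')=0$ for $i\ge l'$, we get (4.3).

Inequality (4.3) depends only on $H$, on $l'$, on the intersections of $S$ and $T$ with $H$, and on $\min\{\nu(p'),l'+1\}$. Hence there are $O((n/b)\Lambda^23^{b/2})$ distinct inequalities of this kind.

**Constraints for demand beyond a section.** Let $I=(a,e]$, $l>e$ and $D=d_{e+1,l}$. For $A\subseteq A'\subseteq I$, $s\in I$ and $q\in(e,l]$, put

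$$\phi(A,A')=D\,\alpha(A)+\beta(A'\setminus A),\qquad \mu(s,q,l)=\sum_{t=q}^l d_t\big(z(s,e]-r_{et}\big).$$

For $j\le s$ in $I$ and $t>e$ we impose

$$\alpha([j,s])\le y_j+z(j,s],\qquad \alpha(a,s]\le r_{at}+z(a,s],\qquad r_{et}\le r_{at}+z(a,e].\tag{4.4}$$

These are valid by (4.1) and the monotonicity of $r$. For each block $B\subseteq I$ and each $A\subseteq B$ we impose

$$w_{Bl}\le\phi(A,B).\tag{4.5}$$

For $j\in B$, $A\subseteq B\cap[1,j-1]$, $s\in[j,e]$ and $q\in(e,l]$ we impose

$$\sum_{B'\ge B}w_{B'l}\le\phi(A,B\cap[1,j-1])+D\big(y_j+z(j,s]\big)+\beta(s,e]+\mu(s,q,l),\tag{4.6}$$

where $B'$ runs over $B$ and the later blocks of $I$. For $s\in I$ and $q\in(e,l]$ we impose

$$\sum_{B\subseteq I}w_{Bl}\le\sum_{t=e+1}^ld_tr_{at}+D\,z(a,s]+\beta(s,e]+\mu(s,q,l).\tag{4.7}$$

In a regular plan, the amount $\sum_{t=e+1}^ld_tu_{it}$ is at most $D\alpha_i$ and at most $\beta_i$. This proves (4.5). It also accounts for the periods outside $[j,s]$ in (4.6), and for those after $s$ in (4.7). For the remaining periods, multiply (4.1) by $d_t$ and sum over $t\in(e,l]$. Then use $r_{st}\ge0$ for $t<q$, and $r_{st}\ge r_{et}-z(s,e]$ for $t\ge q$. Thus (4.6) and (4.7) are valid.

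**Derivation of the $(l,S,T)$-inequality.** Let $c_i$ be the $i$-th summand of (2.2). It suffices to derive, for each section $I=(a,e]$ with $a<l$,

$$\Gamma(I,l)+R_e(l)-R_a(l)\le\sum_{i\in I,\ i\le l}c_i.\tag{4.8}$$

Indeed, $R_0(l)=0$ and $R_e(l)=0$ for $e\ge l$. So the sum of the inequalities (4.8), together with (4.2), is (2.2).

Summing (4.3) over the half-blocks of $I$ gives

$$\sum_Hv_{Hl'}-R_a(l')\le\sum_{i\in I,\ i\le l'}c'_i .$$

If $l\le e$, this implies (4.8), because $\beta\ge0$. If $l>e$, it remains to show that

$$\sum_{B\subseteq I}w_{Bl}\le\sum_{i\in I}(c_i-c_i')+R_a(l)-R_a(e)-R_e(l),\tag{4.9}$$

where
$$c_i-c'_i=\mathbf 1[i\notin S]\beta_i+\mathbf 1[i\in T]Dy_i+d_{\max\{\nu(i-1),\,e+1\},\,l}\;z_i.$$
Put $q=\nu(e)$.

*Case 1: $S\cap I=\emptyset$.* Then $\nu(p)=q$ for $a\le p\le e$. The right-hand side of (4.9) equals
$$\beta(I)+\sum_{t=q}^ld_t\big(z(a,e]+r_{at}-r_{et}\big).$$
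So (4.9) follows from (4.4) and from (4.5) with $A=\emptyset$.

*Case 2: $S\cap I\ne\emptyset$.* Cut $S\cap I$ into consecutive groups by starting a new group at each element of $T$. To a group with first element $j\in T$ and last element $s$, assign the *charge* $D(y_j+z(j,s])$. Only the first group can begin outside $T$. If it does, and its last element is $s$, its charge is $\sum_{t=e+1}^ld_tr_{at}+Dz(a,s]$.

By (4.4) and $\alpha\ge0$, the charge of a group is at least $D$ times the sum of its $\alpha_i$. With $s^*=\max(S\cap I)$, the right-hand side of (4.9) equals

$$\beta(I\setminus S)+(\text{sum of the charges})+\sum_{t=q}^ld_t\big(z(s^*,e]-r_{et}\big).$$

There are three possibilities.

i) If $q>l$, add (4.5) with $A=S\cap B$ over all blocks of $I$.

ii) If $q\le l$ and the last group begins at $j\in T$, let $B$ be the block containing $j$. Take (4.6) with $s=s^*$ and $A=S\cap B\cap[1,j-1]$. Add (4.5) as in i) for the earlier blocks of $I$.

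iii) If $q\le l$ and the last group begins outside $T$, it is the only group. Take (4.7) with $s=s^*$.

Since $\beta\ge0$, each possibility gives (4.9). Hence the projection of the system is $P$.

**Shortening the range of $q$.** Each inequality (4.6) or (4.7) has the form $\Phi\le\mu(s,q,l)$, where $\Phi$ does not depend on $q$ and $q$ runs through $(e,l]$. For $s\in I$ and each section end $f>e$, introduce a variable $\gamma_{sf}$. Its value in a regular plan is $\min_{e<q\le f}\mu(s,q,f)$.

For $l>e$, let $f$ be the last section end before $l$. Let $\mathcal L(s,l)$ be the list of the expressions $\mu(s,q,l)$ with $f<q\le l$, together with $\gamma_{sf}+\mu(s,f+1,l)$ if $f>e$. It has at most $\Lambda+1$ members. In place of (4.6) and (4.7), we require $\Phi$ to be at most each member of $\mathcal L(s,l)$. If $l$ is a section end, we require the same of $\gamma_{sl}$.

By induction over the section ends, the new constraints imply
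$$\min\mathcal L(s,l)\le\min_{e<q\le l}\mu(s,q,l).$$
Equality holds in a regular plan. So the new system is valid and implies the old one.

**The size.** The inequalities replacing (4.6) are indexed by a block, a period $l$, one of fewer than $2^b$ pairs $(j,A)$, a period $s$ of the section, and a member of a list. Since $\Lambda\le b^2$, their number is
$$O\big((n/b)\,n\,2^b\Lambda^2\big)=O(n^2b^32^b).$$
Every other family is within the same bound.

The number of variables $w_{Bl}$ is at most $\sum_{j\ge1}\max\{n-jb,0\}\le n^2/(2b)$. The variables $v$, together with the $r_{pt}$ inside sections, number $O(n\kappa)$. All remaining variables number $O(n+n^2/\Lambda)$. By the choice of $\kappa$,
$$n\kappa+\frac{n^2}{\Lambda}=\frac{n^2}{b}\,O\Big(\frac1b+\sqrt{\frac bn}\Big).$$
This proves the theorem. □

## 5. The number of variables for a given size

Let $N_{\rm LP}(m)$ and $N_{\rm SDP}(m)$ be the least numbers of variables in a linear and in a semidefinite formulation of $P$ of size at most $m$. Clearly $N_{\rm SDP}(m)\le N_{\rm LP}(m)$.

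**Theorem 5.1.** The following hold as $n\to\infty$, uniformly over all positive demands.

i) If $m=\lceil n^c\rceil$ for a fixed $c>2$, then
$$\frac{(1-o(1))\,n^2}{2c\log n}\le N_{\rm SDP}(m)\le N_{\rm LP}(m)\le\frac{(1+o(1))\,n^2}{2(c-2)\log n}.$$

ii) If $\log m/\log n\to\infty$ and $\log m=o(n)$, then both $N_{\rm SDP}(m)$ and $N_{\rm LP}(m)$ equal
$$(1+o(1))\,\frac{n^2}{2\log m}.$$

Both statements also hold for the convex hull of ELS.

**Proof.** A formulation of smaller size can be padded to size $m$, so Theorem 3.1 applies. It gives the lower bounds, since $n=o(n^2/\log m)$.

For the upper bounds, apply Theorem 4.1 with the largest even $b$ for which its bound on the number of inequalities is at most $m$. Then $b=(1-o(1))\log(m/n^2)$, so $b\to\infty$ and $b=o(n)$.

The convex hull of ELS is the projection of $P$ on $(x,y)$, so it inherits the upper bounds. The proof of Theorem 3.1 uses only the coordinates $x$ and $y$ of the plans, so the lower bounds apply to it unchanged. □
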